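# Traffic Equilibrium and Variational Inequalities in a Variable Metric

Claude

*Autonomous unpublished manuscript*

*We study the computation of traffic equilibria for strictly monotone, continuously differentiable link costs whose Jacobian need not be symmetric. The classical convergence rates depend on a condition number measured in one fixed metric. We show, in two cases, that it may be replaced by a condition number χ measured at each load pattern in a metric that varies with the load. If the metric is the Hessian of a given strictly convex potential, O(χ log(1/ε)) steps reduce the error by a factor ε. Each step takes one cost evaluation and one symmetric equilibrium problem. If the metric is an unknown variable multiple of a fixed one, and the hypotheses hold on a specified neighborhood of the feasible set, O(χ log(2χ) log(1/ε)) cost evaluations and ball-constrained linear assignments suffice. Neither bound depends on the size of the network or on how fast the metric varies.*

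## THE MODEL

Fixed travel demands on a network with $n$ links determine a compact convex set $K\subset R^n$ of feasible link load patterns. The link costs form a continuously differentiable map $c:K\to R^n$ with Jacobian $J(f)$, which need not be symmetric. An equilibrium is a pattern $\bar f\in K$ such that

$$c(\bar f)\cdot(f-\bar f)\ge 0\qquad\text{for all } f\in K. \tag{1}$$

For a symmetric positive semidefinite matrix $G$ write $|u|_G=(u\cdot Gu)^{1/2}$. Suppose that $G$ is positive definite and that, throughout $K$,

$$u\cdot J(f)u\ge\alpha|u|_G^2,\qquad |u\cdot J(f)v|\le L|u|_G|v|_G. \tag{2}$$

Put $\kappa=L/\alpha$. DAFERMOS [5, Theorem 2] obtained the unique equilibrium as the limit of the equilibria $f^{k+1}$ of the symmetric affine costs $G(f-f^k)+\rho c(f^k)$. In the present notation her argument gives the contraction factor $(1-\kappa^{-2})^{1/2}$, hence $O(\kappa^2\log(1/\varepsilon))$ steps.

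Extrapolation lowers this to $O(\kappa\log(1/\varepsilon))$ [13, 20]. In high dimension, deterministic first-order methods cannot improve that order, even for affine maps [24]. One can do better when a decomposition of $c$ into a gradient and a smaller remainder is available [15]. The ellipsoid method trades the dependence on $\kappa$ for a dependence on $n$ [17].

The number $\kappa$ compares the steepest behavior of the costs anywhere in $K$ with their flattest behavior anywhere else. It is therefore large for congested networks even when the links hardly interact. After describing her algorithm, Dafermos suggested adapting $G$ to the current load pattern. The corresponding hypotheses are

$$u\cdot J(f)u\ge\alpha|u|_{G(f)}^2, \tag{3}$$

$$|u\cdot J(f)v|\le L|u|_{G(f)}|v|_{G(f)}, \tag{4}$$

where $0<\alpha\le L$ and $u,v$ range over the directions parallel to $K$. We write $\chi=L/\alpha$ for this condition number. Each inequality involves a single load pattern.

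The known results for variable metrics require more. Let $G=\nabla^2S$ for a convex potential $S$, and let

$$B(y,x)=S(y)-S(x)-\nabla S(x)\cdot(y-x).$$

For symmetric $J$, conditions (3) and (4) are relative strong convexity and relative smoothness, and they give a linear rate governed by $\chi$ [2, 16]. For asymmetric costs, the scheme of [6] compares derivatives at different points, and the method of [1] assumes inequalities between pairs of points. COHEN, SIDFORD AND TIAN [4] obtain $O((\Lambda/\alpha)\log(1/\varepsilon))$ steps under the three-point condition

$$(c(y)-c(x))\cdot(y-z)\le\Lambda[B(y,x)+B(z,y)]. \tag{5}$$

SHERMAN [23] showed, through his notion of area convexity, that a pointwise condition suffices for an $O(1/k)$ rate when $J$ is a *constant* skew matrix. JAMBULAPATI AND TIAN [12] unified the two approaches by relaxing (5) to

$$(c(y)-c(x))\cdot(y-z)\le\Lambda[B(y,x)+B(z,y)+B(z,x)]. \tag{6}$$

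These three papers are the closest to our first result. For nonlinear costs, (3) and (4) give no bound on the constant in (5) or (6), as our second example shows.

Theorem 1 proves that (3) and (4) alone give $O(\chi\log(1/\varepsilon))$ steps, for every strictly convex $C^2$ potential $S$. Since (6) implies (4) with $L=3\Lambda$ (Appendix I), this recovers the linear rates of [4, 13, 20] for smooth data, up to an absolute constant, under a weaker hypothesis. The order is optimal by the lower bound for constant $G$.

Our second result concerns $G(f)=s(f)G_0$, where the positive function $s$ is arbitrary and unknown. The cost maps are then $\delta$-monotone in the sense of [14], with $\delta=1/\chi$. In unconstrained problems, the classical analysis of normalized steps [8] turns this angle bound into $O(\chi^2\log(1/\varepsilon))$ evaluations. Recent methods adapt to local Lipschitz constants [21] or allow them to grow with the size of the operator [9, 22]. We know of no earlier bound below $\chi^2$ that depends on $\chi$ and $\varepsilon$ alone. Theorem 2 gives $O(\chi\log(2\chi)\log(1/\varepsilon))$. It needs only an averaged form of (3) and (4), but needs it on a neighborhood of $K$.

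The numerical constants below have not been optimized.

## EXISTENCE, UNIQUENESS AND CONVERGENCE IN THE METRIC OF A SYMMETRIC MODEL

In this section $S$ is strictly convex and twice continuously differentiable on $K$, and $G=\nabla^2S$. Thus $\nabla S$ is the cost map of a symmetric model. When $S$ is a sum of functions of single link loads, this is a standard model, without interactions.

We first derive a finite inequality from (4). It differs from (6) by the term $B(x,y)$.

**LEMMA 1.** *If (4) holds on $K$, then for all $x,y,z\in K$,*

$$|(c(y)-c(x))\cdot(z-y)|\le 40L\,[B(y,x)+B(z,x)+B(x,y)+B(z,y)]. \tag{7}$$

*Proof.* Put $X=B(y,x)+B(z,x)$ and $Y=B(x,y)+B(z,y)$. Let

$$p=p(s,t)=sx+(1-s-t)y+tz,$$

and let $Q$ be the square $1/5\le s,t\le 2/5$. Define

$$a=(c(p)-c(x))\cdot(p-x),\qquad b=(c(p)-c(y))\cdot(p-y).$$

Integration of (4) along the segment from $x$ to $p$ gives

$$|a|\le L(\nabla S(p)-\nabla S(x))\cdot(p-x).$$

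The point $p'=((1-s-t)y+tz)/(1-s)$ satisfies $p'-p=\frac{s}{1-s}(p-x)$. Since $B(\cdot,x)$ is convex and nonnegative,

$$(\nabla S(p)-\nabla S(x))\cdot(p-x)\le\frac{1-s}{s}B(p',x)\le\frac{(1-s-t)B(y,x)+tB(z,x)}{s}.$$

The same argument at the vertex $y$ bounds $|b|$ by $L[sB(x,y)+tB(z,y)]/(1-s-t)$. Hence, on $Q$,

$$|a|\le3LX,\qquad |b|\le2LY. \tag{8}$$

Next put $\beta(s,t)=B(p(s,t),y)$. This function is convex on the triangle $s,t\ge0$, $s+t\le1$, where it satisfies $0\le\beta\le sB(x,y)+tB(z,y)$. For $1/5\le t\le2/5$, convexity gives

$$\int_{1/5}^{2/5}\beta_{ss}\,ds=\beta_s(2/5,t)-\beta_s(1/5,t)\le5[\beta(3/5,t)+\beta(0,t)]\le4Y.$$

The same bound holds with $s$ and $t$ interchanged. Now $\beta_{ss}=|y-x|_{G(p)}^2$ and $\beta_{tt}=|z-y|_{G(p)}^2$. By (4) and the Cauchy–Schwarz inequality,

$$\iint_Q|(y-x)\cdot J(p)(z-y)|\,ds\,dt\le\tfrac45LY. \tag{9}$$

Finally, $a-b=c(p)\cdot(y-x)-c(x)\cdot(p-x)+c(y)\cdot(p-y)$, so

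$$(c(y)-c(x))\cdot(z-y)=\frac{\partial(a-b)}{\partial t}-(y-x)\cdot J(p)(z-y).$$

Integrate this identity over $Q$, which has area $1/25$. By (8) and (9), the left side of (7) is at most

$$25L\left[\tfrac25(3X+2Y)+\tfrac45Y\right]=L(30X+40Y).\qquad\blacksquare$$

We need an iteration whose analysis supplies all four terms on the right of (7). Choose $f^0\in K$ and put $f^{-1}=f^0$. Let $f^{k+1}$ be the unique minimizer over $K$ of $S(f)+h^k\cdot f$, where

$$h^k=\rho\,[3c(f^k)-2c(f^{k-1})]-\tfrac12[\nabla S(f^k)+\nabla S(f^{k-1})]. \tag{10}$$

Nonlinear symmetric subproblems go back to [3, 6]. Extrapolated costs, and the telescoping cross term $q_k$ below, appear in [13, 18]. General extrapolation weights are studied in [19], and averaging with the preceding iterate is the negative momentum of [7]. Here the enlarged extrapolation pays for $B(x,y)$ and the averaging pays for $B(z,x)$.

Fix $w\in K$ and define

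$$b_k=B(w,f^k),\qquad \gamma_k=\rho\,c(f^k)\cdot(f^k-w),\qquad s_k=B(f^k,f^{k-1})+B(f^{k-1},f^k),$$

$$\delta_k=\rho\,[c(f^k)-c(f^{k-1})],\qquad q_k=\delta_k\cdot(f^k-w),\qquad U_k=b_k+\tfrac12b_{k-1}+\tfrac58s_k-2q_k.$$

**LEMMA 2.** *If (4) holds on $K$ and $0<\rho\le1/(1280L)$, then for $k\ge0$,*

$$\tfrac{15}{16}b_k\le U_k\le\tfrac{17}{16}(b_k+b_{k-1})+s_k, \tag{11}$$

$$U_{k+1}+2\gamma_{k+1}+\tfrac14s_{k+1}\le U_k+\gamma_k. \tag{12}$$

*Proof.* Put $P=B(f^{k+1},f^k)+B(f^{k+1},f^{k-1})$. Apply Lemma 1 with $x=f^{k-1}$ and $y=f^k$, first for $z=w$ and then for $z=f^{k+1}$. This gives

$$2|q_k|\le\tfrac1{16}(s_k+b_k+b_{k-1}),\qquad 4|\delta_k\cdot(f^{k+1}-f^k)|\le\tfrac18(s_k+P). \tag{13}$$

The first inequality proves (11).

The optimality condition for $f^{k+1}$ and the identity

$$(\nabla S(z)-\nabla S(x))\cdot(u-z)=B(u,x)-B(u,z)-B(z,x)$$

show that, for every $u\in K$,

$$(\rho c(f^k)+2\delta_k)\cdot(f^{k+1}-u)\le\tfrac12[B(u,f^k)+B(u,f^{k-1})]-B(u,f^{k+1})-\tfrac12P.$$

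Add the instances $u=w$ and $u=f^k$. The left side of the sum is

$$(\rho c(f^k)+2\delta_k)\cdot(2f^{k+1}-f^k-w)=2\gamma_{k+1}-\gamma_k-2q_{k+1}+2q_k+4\delta_k\cdot(f^{k+1}-f^k).$$

The right side is at most

$$\tfrac12(b_k+b_{k-1})-b_{k+1}+\tfrac12s_k-B(f^k,f^{k+1})-P.$$

Using the second inequality of (13), together with $B(f^k,f^{k+1})+P\ge s_{k+1}$, we obtain

$$2\gamma_{k+1}-\gamma_k-2q_{k+1}+2q_k\le\tfrac12(b_k+b_{k-1})-b_{k+1}+\tfrac58s_k-\tfrac78s_{k+1}.$$

This rearranges to (12). ∎

**THEOREM 1.** *Let $S$ be strictly convex and $C^2$ on $K$, and let (3) and (4) hold on $K$ with $G=\nabla^2S$. Then (1) has exactly one solution $\bar f$. For $0<\rho\le1/(1280L)$ put*

$$\mathcal E(f)=B(\bar f,f)+\rho\,c(f)\cdot(f-\bar f).$$

*Both terms of $\mathcal E$ are nonnegative on $K$. For every $f^0\in K$, the sequence defined by (10) converges to $\bar f$, and*

$$\mathcal E(f^k)\le2\,(1+\rho\alpha/3)^{-k}\,\mathcal E(f^0). \tag{14}$$

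*For the largest admissible $\rho$, the factor per step is $(1+1/(3840\chi))^{-1}$.*

*Proof.* A variational inequality for a continuous map on a nonempty compact convex subset of $R^n$ has a solution [11]. Let $\bar f$ be one. Integrating (3) along a segment and using (1), we find

$$c(f)\cdot(f-\bar f)\ge\alpha[B(f,\bar f)+B(\bar f,f)],\qquad f\in K. \tag{15}$$

The right side is positive for $f\ne\bar f$, so no other pattern solves (1).

Take $w=\bar f$ in Lemma 2, and put $V_k=U_k+\frac32\gamma_k$ and $\sigma=\rho\alpha\le1/1280$. By (15), $\gamma_k\ge\sigma b_k\ge0$. By (12),

$$V_k-V_{k+1}\ge\tfrac12(\gamma_k+\gamma_{k+1})+\tfrac14s_{k+1}.$$

On the other hand, (11) gives

$$\tfrac\sigma3V_{k+1}\le\tfrac{17}{48}(\gamma_k+\gamma_{k+1})+\tfrac\sigma2\gamma_{k+1}+\tfrac\sigma3s_{k+1}.$$

Comparing coefficients, we get $(1+\sigma/3)V_{k+1}\le V_k$. Since $V_0=\frac32\mathcal E(f^0)$ and $V_k\ge\frac{15}{16}\mathcal E(f^k)$, estimate (14) follows. The function $\mathcal E$ is continuous on the compact set $K$ and vanishes only at $\bar f$. Hence $f^k\to\bar f$. ∎

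Neither lemma uses monotonicity. The theorem therefore remains true if (3) is replaced by $c(f)\cdot(f-\bar f)\ge\alpha B(\bar f,f)$ for one equilibrium $\bar f$ and all $f\in K$.

Lemma 2 also extends Sherman's pointwise criterion to nonlinear maps. Suppose that $c$ is merely monotone and satisfies (4). Summing (12) gives $\gamma_1+\dots+\gamma_N+\gamma_N\le\frac32b_0+\gamma_0$. By monotonicity, the average $\hat f=(f^1+\dots+f^N+f^N)/(N+1)$ then satisfies

$$c(w)\cdot(\hat f-w)\le\frac1{N+1}\left[\frac{3}{2\rho}B(w,f^0)+c(f^0)\cdot(f^0-w)\right]\qquad\text{for all }w\in K.$$

## CONVERGENCE IN A METRIC OF UNKNOWN SCALE

Now let $G(f)=s(f)G_0$, with $G_0$ positive definite and $s$ unknown. A linear change of variables makes $G_0=I$. We work in the affine hull of $K$ and discard the component of $c$ orthogonal to it, which plays no part in (1). Norms are Euclidean.

Suppose that $c$ is $C^1$ and strictly monotone on a convex set $\Omega\supset K$. As before, (1) has a unique solution $\bar f$. Define

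$$g(f)=(c(f)-c(\bar f))\cdot(f-\bar f),\qquad M(f)=\int_0^1J(\bar f+t(f-\bar f))\,dt.$$

Our hypothesis is that, for some $\chi\ge1$,

$$\|M(f)\|\,|f-\bar f|^2\le\chi\,g(f),\qquad f\in\Omega. \tag{16}$$

If (3) and (4) hold on $\Omega$, then $\|J\|\,|u|^2\le\chi\,u\cdot Ju$ at each point, and integration gives (16). Condition (16) is weaker, because it constrains only the mean Jacobians on segments issuing from $\bar f$. For separable costs the mean Jacobian consists of secant slopes, which can be moderate even if the costs have very steep ramps.

Thus (16) gives no bound on the Lipschitz constant of $c$. It does bound the oscillation of $c$ over distances of order $|f-\bar f|/\sqrt\chi$.

**LEMMA 3.** *Assume (16). Let the closed ball of radius $r>0$ about $x$ lie in $\Omega$, and let $|x-\bar f|\ge3r\sqrt\chi$. Then for $|y-x|\le r/2$,*

$$r\,|c(y)-c(x)|\le80\,[g(x)+g(y)]. \tag{17}$$

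The proof is in Appendix II.

Since the scale of the costs is unknown, we prescribe the length $\ell$ of a step. Put $m=1+\lceil\frac12\log_2\chi\rceil$. Given $x\in K$, let $K_x=\{f\in K:|f-x|\le\ell\}$ and $y^0=x$. Breaking ties arbitrarily, choose

$$y^j\in\operatorname*{argmin}_{f\in K_x}c(y^{j-1})\cdot f\quad(j=1,\dots,m),\qquad T_\ell x\in\operatorname*{argmin}_{f\in K_x}\sum_{j=0}^m2^jc(y^j)\cdot f. \tag{18}$$

The next lemma shows that this explicit step decreases the squared distance to $\bar f$ by $\ell^2$. The same decrease is known for exact minimization of a convex function over a ball [10].

**LEMMA 4.** *Assume (16), and let $\Omega$ contain all points within distance $r=R/(6\sqrt\chi)$ of $K$, where $R>0$. Put $\ell=r/1000$. If $x\in K$ and $|x-\bar f|\ge3R/4$, then*

$$|T_\ell x-\bar f|^2\le|x-\bar f|^2-\ell^2. \tag{19}$$

*Proof.* The points $y^j$ lie within $2\ell$ of one another, and at distance at least $R/2=3r\sqrt\chi$ from $\bar f$. Write $g_j=g(y^j)>0$. Lemma 3 gives

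$$\ell\,|c(y^i)-c(y^j)|\le0.08\,(g_i+g_j). \tag{20}$$

Let $f\in K_x$ and $j\ge1$. By (18), $c(y^{j-1})\cdot(f-y^j)\ge0$. By (1), $c(y^j)\cdot(y^j-\bar f)\ge g_j$. Since $|f-y^j|\le2\ell$, these inequalities and (20) yield

$$c(y^j)\cdot(f-\bar f)\ge g_j-0.16\,(g_j+g_{j-1}). \tag{21}$$

For $j=0$, (1) gives $c(y^0)\cdot(f-\bar f)\ge g_0-\ell|c(y^0)-c(\bar f)|$. We estimate the last term by way of $y^m$. As $c(y^m)-c(\bar f)=M(y^m)(y^m-\bar f)$, condition (16) implies

$$\ell\,|c(y^m)-c(\bar f)|\le\frac{2\ell\chi}{R}\,g_m=\frac{\sqrt\chi}{3000}\,g_m\le\frac{2^m}{3000}\,g_m.$$

With (20), this gives

$$c(y^0)\cdot(f-\bar f)\ge g_0-0.08\,(g_0+g_m)-2^mg_m/3000. \tag{22}$$

Put $p=\sum_j2^jc(y^j)$. Multiply (21) by $2^j$, sum over $j\ge1$, and add (22). The result is

$$p\cdot(f-\bar f)\ge\left(1-0.48-0.08-\tfrac1{3000}\right)\sum_{j=0}^m2^jg_j>0,\qquad f\in K_x.$$

Apply this to $x^+=T_\ell x$. Moving from $x^+$ toward $\bar f$ stays in $K$ and strictly decreases $p\cdot f$. Since $x^+$ minimizes $p\cdot f$ on $K_x$, such a move must leave the ball immediately. Therefore $|x^+-x|=\ell$ and $(x^+-x)\cdot(\bar f-x^+)\ge0$, which together give (19). ∎

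**THEOREM 2.** *Let $\chi\ge1$ and $R_0>0$. Let $\Omega$ consist of the points of the affine hull of $K$ within distance $R_0/(6\sqrt\chi)$ of $K$. Suppose that $c$ is $C^1$ and strictly monotone on $\Omega$ and satisfies (16) there. Let $f^0\in K$ satisfy $|f^0-\bar f|\le R_0$, and define*

$$\theta=\frac1{6000\sqrt\chi},\qquad R_k=(1-\theta^2)^{k/2}R_0,\qquad f^{k+1}=T_{\theta R_k}f^k. \tag{23}$$

*Then $|f^k-\bar f|\le R_k$ for every $k$. In particular, for $0<\varepsilon\le1/2$, accuracy $\varepsilon R_0$ is reached with $O(\chi\log(2\chi)\log(1/\varepsilon))$ evaluations of $c$, all at points of $K$, and as many minimizations of the form (18).*

*Proof.* Assume $|f^k-\bar f|\le R_k$. If $|f^k-\bar f|\ge3R_k/4$, Lemma 4 gives $|f^{k+1}-\bar f|^2\le(1-\theta^2)R_k^2$. Otherwise $|f^{k+1}-\bar f|\le(3/4+\theta)R_k\le R_{k+1}$. This proves the estimate by induction. Each step uses $m+1$ evaluations and $m+1$ minimizations, and $R_k\le e^{-k\theta^2/2}R_0$. ∎

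## THE ALGORITHMS

The first algorithm requires the potential $S$ and the bound $L$, but not $\alpha$. Set $\rho=1/(1280L)$ and choose any feasible $f^{-1}=f^0$.

*Step $k$ ($k=0,1,\dots$).* Evaluate $c(f^k)$ and form $h^k$ by (10). Take for $f^{k+1}$ the equilibrium of the same network and demands under the symmetric costs $\nabla S(f)+h^k$.

By (14), $\mathcal E(f^k)\le\varepsilon\,\mathcal E(f^0)$ once $k\ge3841\,\chi\ln(2/\varepsilon)$. The initial error can be bounded in advance, since (15) gives

$$\mathcal E(f^0)\le(\rho+1/\alpha)\max_{f\in K}c(f^0)\cdot(f^0-f),$$

and the maximum is found by one all-or-nothing assignment. For quadratic $S$, the subproblems are those of [5].

The second algorithm requires $\chi$ and $R_0$. The diameter of $K$ may serve as $R_0$. No information on the magnitude of the costs is needed.

*Step $k$ ($k=0,1,\dots$).* Put $x=f^k$ and $\ell=\theta R_k$. Perform the $m+1$ minimizations (18), and take the last minimizer for $f^{k+1}$.

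When the ball constraint in (18) has a positive multiplier, the minimizer is the equilibrium of a quadratic model of the kind used in [5], with $\rho$ adjusted so that the step has length $\ell$. When the multiplier is zero, the minimizer solves the linear assignment problem on $K$. Theorem 2 counts each minimization as one subproblem, including this adjustment.

## EXAMPLES

*1. Freezing the metric is not enough.* Take two parallel links with total demand $2$ and costs $c_a=2+\arctan(N(f_a-1))$. With $G(f)=J(f)$ we have $\chi=1$. Apply the step of [5] at the pattern $(2,0)$, with $G$ fixed at its value there. Before the constraints are imposed, the step transfers $\rho(N+1/N)\arctan N$ units of flow. For any given $\rho>0$ and large $N$, the iterates therefore alternate between $(2,0)$ and $(0,2)$. This is why (10) keeps the nonlinear potential in the subproblem.

*2. Delay near capacity.* Let $0<\eta<1$ and $\tau^2=\ln((1+\eta)/\eta)$, with $\tau>0$. Two origin-destination pairs have demands $1$ and $\tau$. Each has a main link and a bypass of constant cost, so $K$ may be identified with $[0,1]\times[0,\tau]$. The first main link has a queueing delay, and its queue obstructs the second:

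$$c_1=\frac1{1+\eta-f_1},\qquad c_2=f_2+\ln\frac{1+\eta}{1+\eta-f_1}.$$

The derivative $\partial c_1/\partial f_1$ varies by a factor exceeding $\eta^{-2}$. Hence $\kappa\ge\eta^{-2}$ for every constant $G$. For $S=-\ln(1+\eta-f_1)+f_2^2/2$, however,

$$G^{-1/2}JG^{-1/2}=\begin{bmatrix}1&0\\1&1\end{bmatrix}$$

at every load pattern. Theorem 1 applies with $\alpha=1/2$ and $L=2$, so its rate is independent of $\eta$.

For this potential, (5) and (6) admit no uniform constant. At $x=(0,\tau)$, $y=(1,\tau)$, $z=(1,0)$, their left side is $\tau^3$, while the bracket in (6) is at most $3\tau^2$. Thus $\Lambda\ge\tau/3$, which grows slowly but without bound as $\eta\to0$. In particular, the term $B(x,y)$ cannot be removed from Lemma 1.

*3. Weak interactions in an arbitrary network.* Let $S=\sum_aS_a(f_a)$, and suppose that $0<S_a''(f_a)\le J_{aa}(f)\le A\,S_a''(f_a)$. Suppose also that, at each feasible pattern, the off-diagonal numbers $|J_{ab}|/(J_{aa}J_{bb})^{1/2}$ have row and column sums at most $q<1$. The corresponding matrix then has norm at most $q$, so (3) and (4) hold with

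$$\chi\le A\,\frac{1+q}{1-q}.$$

The resulting rate is independent of the number of links, the demands, and the steepness of the link costs.

*4. An unknown steep region.* Let $K=[0,1]^n$ with $n$ even, realized by $n$ pairs with bypasses. Let $W$ be a skew orthogonal matrix, let $\omega\ge2$, and put

$$c(f)=(I+\omega W)f+\nabla\psi(f)+h,\qquad\psi(f)=(\omega^{-8}+|f|^2)^{3/4}.$$

Here $c$ is the excess of the main link costs over the bypass costs, and $h$ is chosen so that $c$ vanishes at the center of $K$. The eigenvalues of $\nabla^2\psi$ at any one point are positive and differ by a factor of at most $2$. Hence (16) holds on $R^n$ with $\chi=(1+\omega^2)^{1/2}$.

The symmetric part of $J$ exceeds $\frac32\omega^2I$ at the origin and is at most $3I$ at the center. Thus $\kappa\ge\omega^2/2$ for every constant $G$. Near the center, the cosine of the angle between $c(f)$ and $f-\bar f$ is of order $1/\omega$. The fixed-metric bound and the angle bound therefore both give order $\omega^2$ evaluations, or more, per digit of accuracy. Theorem 2 gives order $\omega\log\omega$, without knowledge of $\psi$.

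## APPENDIX I

We verify that (6), and hence also (5), implies (4) with $L=3\Lambda$. Let $f$ lie in the relative interior of $K$, and let $u,v$ be parallel to $K$. Put $y=f$, $x=f-tv$ and $z=f-tu$ in (6). Dividing by $t^2$ and letting $t\to0$ gives

$$u\cdot J(f)v\le\tfrac\Lambda2\left(|u|_{G(f)}^2+|v|_{G(f)}^2+|u-v|_{G(f)}^2\right)\le\tfrac{3\Lambda}2\left(|u|_{G(f)}^2+|v|_{G(f)}^2\right).$$

Replace $(u,v)$ by $(\pm\lambda u,v/\lambda)$ and take the infimum over $\lambda>0$. This gives (4) in the relative interior, and continuity extends it to $K$.

## APPENDIX II

We prove Lemma 3. Place the origin at $\bar f$, and write $F=c-c(0)$ and $\pi(t,z)=F(tz)\cdot z$. By monotonicity, $\pi$ is nonnegative and nondecreasing in $t\in[0,1]$. Condition (16) at the point $tz$ says that

$$\|N(t,z)\|\le\frac{\chi\,\pi(t,z)}{|z|^2},\qquad\text{where } N(t,z)=\int_0^tJ(t'z)\,dt'. \tag{24}$$

Expanding $(F(tz)-F(y))\cdot(tz-y)\ge0$ gives, for $y,z\in\Omega$,

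$$[F(tz)-tF(y)]\cdot(z-y)\ge(1-t)[\pi(t,z)-g(y)]. \tag{25}$$

Let $D$ be the closed ball of radius $r$ about $x$. Since $\chi\ge1$, every $z\in D$ satisfies $|z|^2\ge4\chi r^2$.

We first show that

$$\pi(1/4,z)\le8g(x),\qquad z\in D. \tag{26}$$

Fix $e$ with $|e|\le r$. For $0\le\sigma\le1$ put $z=x+\sigma e$, $\tau=1-\sigma/2$, and

$$H_e(\sigma)=\int_0^{\tau}[F(tz)-tF(x)]\cdot e\,dt.$$

Differentiation gives

$$H_e'(\sigma)=\int_0^\tau t\,e\cdot J(tz)e\,dt-\tfrac12[F(\tau z)-\tau F(x)]\cdot e.$$

Because $e\cdot Je\ge0$, the integral is at most $e\cdot N(\tau,z)e$, which is at most $\pi(\tau,z)/4$ by (24). For $\sigma>0$, inequality (25) with $y=x$ gives

$$[F(\tau z)-\tau F(x)]\cdot e\ge\tfrac12[\pi(\tau,z)-g(x)].$$

The two terms in $\pi$ cancel, and $H_e'\le g(x)/4$.

At $\sigma=1$, inequality (25) and the monotonicity of $\pi$ give

$$H_e(1)\ge\int_0^{1/2}(1-t)[\pi(t,x+e)-g(x)]\,dt\ge\tfrac5{32}\pi(1/4,x+e)-\tfrac38g(x).$$

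Consequently $\frac5{32}\pi(1/4,x+e)\le H_e(0)+\frac58g(x)$. Add the same inequality for $-e$. Since $H_{-e}(0)=-H_e(0)$ and $\pi\ge0$, we obtain (26).

Now define the radial average

$$\Phi(z)=32\int_0^{1/4}F(tz)\,dt.$$

Integration by parts shows that its Jacobian is

$$32\int_0^{1/4}tJ(tz)\,dt=8N(1/4,z)-32\int_0^{1/4}N(t,z)\,dt.$$

By (24) and (26), the norm of this matrix on $D$ is at most $128\chi g(x)/|z|^2\le32g(x)/r^2$. Hence

$$|\Phi(z)-\Phi(x)|\le32g(x)/r,\qquad z\in D. \tag{27}$$

Integrating (25) over $0\le t\le1/4$ and discarding $\pi$, we find

$$[F(y)-\Phi(z)]\cdot(z-y)\le7g(y).$$

For $|y-x|\le r/2$, choose $z-y$ of length $r/2$ in the direction of $F(y)-\Phi(x)$. Then $z\in D$, and (27) gives

$$r\,|F(y)-\Phi(x)|\le14g(y)+32g(x).$$

Adding this estimate to its instance $y=x$ yields $r|F(y)-F(x)|\le78g(x)+14g(y)$, which implies (17). ∎
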